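# Perching in fewer steps: short proofs for the optimal maneuver and, under lift conditions, the adaptive attitude control of flapping-wing UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz and Acosta base the perching of an ornithopter on two results: the analytical solution of a minimal-velocity problem over line-and-arc maneuvers, and the convergence of an adaptive attitude controller. This note gives a short proof of each. For turns of at most 180°, which include all those they consider, one monotonicity observation replaces sixteen Lagrange equations and six cases. It yields the global minimum, all minimizers and an exact feasibility test. For the controller, two energy balances replace the backstepping recursion, and all positive gains are allowed. The convergence proof assumes an unsaturated tail, a sign condition and a rate condition on the lift, and an initial state in an explicit region. These assumptions cover the setting in which the original computation is valid. They cannot all be omitted: a periodic solution shows that the original convergence statement, read literally, is false.

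## I. Introduction

Perching asks a flying body to lose speed and change attitude within a few meters. Hawks do it with a descent followed by a pitch-up [1]. Ruiz and Acosta [2] turned this pattern into a design for flapping-wing unmanned aerial vehicles (UAVs). Their two main theoretical results are the maneuver of least terminal velocity [2, Sec. III] and the convergence of the attitude loop that tracks it [2, Prop. 3]. Their other propositions, a scalar Lyapunov argument for the velocity and an averaging theorem taken from [3], are not needed here.

We look for proofs that meet three requirements: **R1)** optimality is decided without enumerating active constraints; **R2)** convergence holds for all positive gains; and **R3)** the time dependence of the lift is accounted for. We know of no proof of either result later than [2], so we compare with that paper and its antecedents.

For **R1**, the solution in [2] introduces seven multipliers and five slack variables. It extracts six candidate cases from sixteen equations, and these must then be tested and compared. We use monotonicity instead, a classical device in design optimization [4].

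For **R2**, the proof in [2] follows the backstepping designs for the flight-path angle of Härkegård and Glad [5] and of Gavilan, Vazquez and Acosta [6]. It builds three nested Lyapunov functions, restricts an auxiliary gain $k_1$ through an aerodynamic estimate, and ends with a lower bound on a gain $k_3$ that the proposition does not list. We keep the energy terms of that line of work, in particular the integral of the lift. Our change is the point from which the estimation error is measured. One entry of the estimate acts as an adaptive feedback gain, so its nominal value can be chosen freely. This idea comes from high-gain adaptive stabilization [7], [8].

For **R3**, the integral of the lift is differentiated in [2] as if the integrand did not depend explicitly on time. We retain the missing term.

The contributions are the following.

- **C1.** The minimal-velocity problem of [2] is solved in full in a few lines, for turns of at most 180° (Proposition 1). Three of its six cases are shown to be unnecessary.
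- **C2.** The unsaturated attitude loop of [2] is shown to converge for all positive gains, under sign and rate conditions on the lift (Proposition 2). The region of convergence is explicit. It is the whole space when the sign condition is global and the energy is radially unbounded, as the proof in [2] takes it to be.
- **C3.** A counterexample shows that some restriction on the time dependence is necessary. Thus C2 is a corrected form of [2, Prop. 3], whose literal wording cannot be proved.

Section II recalls the model. Section III treats the maneuver and Section IV the controller. Section V gives numerical examples, Section VI concludes, and the Appendix contains the counterexample.

**Notation.** We write $a_+:=\max\{a,0\}$. The only cited result that we use is Barbalat's lemma [3, Lemma 8.2]: a uniformly continuous function on $[0,\infty)$ whose integral converges tends to zero.

## II. Ornithopter dynamics

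With speed $V$ and path angle $\gamma$, the position obeys $\dot x=V\cos\gamma$, $\dot z=V\sin\gamma$. Let $e_1,e_2,e_3$ be the tracking errors in path angle, pitch and pitch rate. The averaged error model to which [2, Prop. 3] refers is

$$
\dot e_1=\eta,\qquad \dot e_2=e_3,\qquad 
\dot e_3=V^2\big[\beta_{2w}x_a\,\mu(\alpha)\,\Theta^Tr\cos\alpha-b\sin(\lambda_2u)\big], \tag{1}
$$

$$
\eta=\beta_1V\mu(\alpha)\,\Theta^Tr-\frac{g\cos\gamma_R}{V}-\dot\gamma_R . \tag{2}
$$

The symbols are:

- $u$, the tail input, and $\gamma_R$, the reference path angle;
- $r=(1,\alpha,\alpha^2,k^2,\alpha k)^T$, with $\alpha$ the angle of attack and $k$ the reduced frequency;
- $\Theta\in\mathbb R^5$, the lift coefficients, and $\mu(\alpha)=\cos^3(\mu_1\alpha+\mu_2)$, the stall factor;
- $\beta_1,\beta_{2w},\beta_{2t},x_a,g$, positive constants;
- $\lambda_1,\lambda_2\neq0$, the tail coefficients, and $b:=\beta_{2t}\lambda_1$.

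The trim angle $\alpha_R$ is a zero of (2), and the reference pitch is $\gamma_R+\alpha_R$. Hence

$$
\xi:=\alpha-\alpha_R=e_2-e_1 .
$$

We regard (2) as a function $\eta(t,\xi)$ with $\eta(t,0)=0$. Throughout, $V,k,\alpha_R,\gamma_R,\dot\gamma_R$ are bounded, locally Lipschitz functions of time, and $V\ge\underline V>0$. Time derivatives are understood almost everywhere.

## III. Optimal perching maneuver

**Maneuver kinematics.** The vehicle leaves the origin with speed $V_0$ and path angle $\gamma_0$. It flies straight with constant acceleration $\dot V_D<0$ until its speed is $V_P$. It then turns at that speed with constant rate $\dot\gamma_T>0$, and reaches the perch $(x_P,z_P)$ with path angle $\gamma_P$. The length of the segment and the radius of the arc are

$$
L=\frac{V_P^2-V_0^2}{2\dot V_D},\qquad R=\frac{V_P}{\dot\gamma_T}. \tag{3}
$$

The coordinates of the perch along and across the initial direction are

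$$
\ell:=x_P\cos\gamma_0+z_P\sin\gamma_0,\qquad h:=z_P\cos\gamma_0-x_P\sin\gamma_0 .
$$

With $\varphi:=\gamma_P-\gamma_0$, the endpoint conditions read $\ell=L+R\sin\varphi$ and $h=R(1-\cos\varphi)$. For $0<\varphi\le\pi$ they require $h>0$, and are then equivalent to

$$
L=\ell-h\cot\frac\varphi2,\qquad R=R(L):=\frac{(\ell-L)^2+h^2}{2h}. \tag{4}
$$

**Perching feasibility.** Given positive constants $V^{min},A,\omega$, the problem is to minimize $V_P$ subject to the endpoint conditions and to:

- **F1.** $V^{min}\le V_P<V_0$.
- **F2.** $-A\le\dot V_D<0$.
- **F3.** $0<\dot\gamma_T\le\omega$.
- **F4.** $\gamma^{min}\le\gamma_P\le\gamma^{max}$, where $\gamma_0<\gamma^{min}\le\gamma^{max}\le\gamma_0+\pi$.

In [2] the vehicle starts in a forward descent and the claw confines $\gamma_P$ to $[10^\circ,60^\circ]$, so the ordering in F4 holds. The geometric continuity condition of [2] amounts to $L\ge0$, which F1 and F2 imply.

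By (4), $L$ increases with $\gamma_P$, so F4 becomes $L^-\le L\le L^+$, where $L^-\le L^+\le\ell$ correspond to $\gamma^{min}$ and $\gamma^{max}$. Define the braking distance $B(v):=(V_0^2-v^2)/(2A)$. Through (3) and (4), the feasible maneuvers with $V_P=v$ correspond exactly to the solutions $L$ of

$$
V^{min}\le v<V_0,\qquad \max\{L^-,B(v)\}\le L\le L^+,\qquad v\le\omega R(L). \tag{5}
$$

**Optimal solution for minimal velocity.** The radius $R(L)$ decreases on $(-\infty,\ell]$, so the earliest turn is the gentlest. This fact solves the problem. Set

$$
v_0:=\max\Big\{V^{min},\sqrt{(V_0^2-2AL^+)_+}\Big\},\qquad Q(v):=\omega R(B(v))-v .
$$

**Proposition 1.** *Let $h>0$. Put $V^*:=v_0$ if $Q(v_0)\ge0$, and otherwise let $V^*$ be the unique root of the quartic $Q$ in $(v_0,\infty)$. A maneuver satisfying F1–F4 exists if and only if*

$$
V^*<V_0\quad\text{and}\quad V^*\le\omega R(L^-).
$$

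*In that case $V^*$ is the global minimum of $V_P$, and it is attained exactly for*

$$
\max\{L^-,B(V^*)\}\le L\le\min\Big\{L^+,\ \ell-\sqrt{(2hV^*/\omega-h^2)_+}\Big\}. \tag{6}
$$

*Proof.* Since $R$ decreases, (5) has a solution if and only if $L=\max\{L^-,B(v)\}$ is one. Substituting this value shows that $v$ is attainable if and only if

$$
v\ge v_0,\qquad Q(v)\ge0,\qquad v<V_0,\qquad v\le\omega R(L^-).
$$

On $[v_0,\infty)$ the function $\ell-B(v)$ is nonnegative and convex. Hence $Q$ is convex there, and it tends to $+\infty$. If $Q(v_0)<0$, it therefore has exactly one root beyond $v_0$ and is negative before it. In either case $V^*$ is the least $v$ meeting the first two conditions. The last two are upper bounds on $v$, so some such $v$ meets them if and only if $V^*$ does. Solving (5) for $L$ at $v=V^*$ gives (6). ∎

**Optimal solution analysis.** The remaining unknowns $\gamma_P,\dot V_D,\dot\gamma_T$ are read from (3) and (4). For a feasible problem there are three possibilities, which we label as in [2].

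- **Case 1:** $V^*=V^{min}$. The optimal angles form the interval given by (6).
- **Case 4:** $V^*=v_0>V^{min}$. Then $B(V^*)=L^+$, which forces $L=L^+$. Hence $\dot V_D=-A$ and $\gamma_P=\gamma^{max}$.
- **Case 6:** $V^*>v_0$. Then $V^*=\omega R(B(V^*))$, which forces $L=B(V^*)$. Hence $\dot V_D=-A$ and $\dot\gamma_T=\omega$.

Thus, whenever $V^{min}$ is out of reach, the optimal maneuver is unique and brakes at the limit. Cases 2, 3 and 5 of [2] are optimal only when they coincide with one of these three.

## IV. Nonlinear control

### A. Attitude control

**Feedback.** Let $c_1,k_3>0$, let $\Gamma$ be a symmetric positive definite $6\times6$ matrix, and put $s:=e_3+c_1e_1$. The controller of [2] is

$$
u=\frac{\arcsin(\hat\Phi^T\Psi)}{\lambda_2},\qquad 
M\dot{\hat\Phi}=\frac b{c_1}V^2s\,\Psi,\qquad 
\Psi:=\begin{pmatrix}\mu(\alpha)\,r\cos\alpha\\ k_3s\end{pmatrix}, \tag{7}
$$

where $M:=|\lambda_1|\Gamma^{-1}$. The gain $k_1$ of [2] does not occur in it.

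As in the proof of [2, Prop. 3], the tail is taken to be unsaturated. That is, the *closed loop* consists of (1), with $\hat\Phi^T\Psi$ in place of $\sin(\lambda_2u)$, and the adaptation law in (7). Remark 2 says when this is justified.

**Lift conditions.** Let $H(t,\xi):=\int_0^\xi\eta(t,\zeta)\,d\zeta$. We assume the following.

**Property 1.** *There are $\sigma\in(0,\infty]$, $\kappa\in[0,1)$ and a continuous $\nu:(-\sigma,\sigma)\to[0,\infty)$ vanishing only at $0$ such that, for $t\ge0$ and $|\xi|<\sigma$:*

*(a) $\operatorname{sign}(\xi)\,\eta(t,\xi)\ge\nu(\xi)$;*

*(b) $\partial_tH\le\kappa\eta^2$ wherever the derivative exists.*

We put $w:=\min\{\int_{-\sigma}^0\nu,\ \int_0^\sigma\nu\}\in(0,\infty]$.

The computation in [2] takes $\partial_tH=0$, and then (b) holds with $\kappa=0$. In that setting, (a) with $\nu=|\eta|$ is the strict form of the sign property $\xi\eta\ge0$ assumed there. Since (2) is analytic in $\xi$, strictness near $0$ is automatic unless $\eta\equiv0$. The global positivity and radial unboundedness invoked in [2] correspond to $\sigma=w=\infty$.

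**Energy balances.** Let $E:=\tfrac12c_1e_1^2+H(t,\xi)$. Since $\dot\xi=e_3-\eta$, for $|\xi|<\sigma$ we have

$$
\dot E=c_1e_1\eta+\eta(e_3-\eta)+\partial_tH\le\eta s-(1-\kappa)\eta^2 . \tag{8}
$$

Next take any $K>0$. This number belongs to the analysis only, and the controller does not use it. Define

$$
\Phi_K:=\frac1b\begin{pmatrix}\beta_{2w}x_a\Theta\\ c_1K/(k_3\underline V^2)\end{pmatrix},\qquad 
\tilde\Phi:=\Phi_K-\hat\Phi,\qquad 
U:=\frac{s^2}{2c_1}+\frac12\tilde\Phi^TM\tilde\Phi .
$$

The last entry of $\Psi$ is $k_3s$, so the closed loop gives

$$
\dot s=c_1\eta-c_1K(V/\underline V)^2s+bV^2\tilde\Phi^T\Psi . \tag{9}
$$

In $\dot U$ the adaptation law cancels the last term of (9), leaving

$$
\dot U=\eta s-K(V/\underline V)^2s^2\le\eta s-Ks^2 . \tag{10}
$$

**Proposition 2.** *Assume the signal bounds of Section II and Property 1. Let $c_1$, $k_3$ and $\Gamma$ be arbitrary positive gains, take any $K>1/(1-\kappa)$, and put $W:=E+U$. Every solution of the closed loop with $|\xi(0)|<\sigma$ and $W(0)<w$ exists for all $t\ge0$, has $e_1,e_2,e_3,\hat\Phi$ bounded, and satisfies*

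$$
\lim_{t\to\infty}e_i(t)=0,\qquad i=1,2,3 .
$$

*If $\sigma=w=\infty$, this holds for every initial condition.*

*Proof.* Add (8) and (10). Because $(1-\kappa)K>1$, there is $\delta>0$ such that, while $|\xi|<\sigma$,

$$
\dot W\le-(1-\kappa)\eta^2+2\eta s-Ks^2\le-\delta(\eta^2+s^2). \tag{11}
$$

Thus $|\int_0^\xi\nu|\le H\le W\le W(0)<w$, which confines $\xi$ to a compact subinterval of $(-\sigma,\sigma)$. The bound on $W$ also bounds $e_1$, $s$ and $\hat\Phi$. Hence the solution is bounded and exists for all time, and $\dot\xi$ and $\dot s$ are bounded.

The function $\nu(\xi)^2+s^2$ is therefore uniformly continuous, and it is integrable by (11). Barbalat's lemma gives $s\to0$ and $\nu(\xi)\to0$, so $\xi\to0$. Finally,

$$
\dot e_2=-c_1e_2+(c_1\xi+s) \tag{12}
$$

is a stable linear equation whose input tends to zero. Hence $e_2\to0$, and so do $e_1=e_2-\xi$ and $e_3=s-c_1e_1$. ∎

### B. Scope of the result

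**Remark 1.** For the particular value $K=\beta_{2w}x_ak_3\underline V^2/c_1$, the function $W$ is the last Lyapunov function of [2], and $K>1$ is the gain inequality required there. Proposition 2 therefore contains all that this function yields in [2]. Leaving $K$ free removes the inequality. The virtual controls and the admissible range for $k_1$ are not needed. Equation (12) supplies the convergence of $e_1$, a variable that does not appear on the right of (11).

**Remark 2.** A closed-loop solution is realized by (7) as long as $|\hat\Phi^T\Psi|\le1$. If $W(0)$ is small, then $e_1,\xi,s,\tilde\Phi$ remain uniformly small. So $\hat\Phi^T\Psi$ stays close to the value of $\Phi_K^T\Psi$ at trim, where $\xi=s=0$. If the modulus of that value has supremum less than $1$, the tail never saturates for small $W(0)$. The parameter projection proposed in [2] is not part of its Proposition 3 and is not analyzed here.

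**Remark 3.** Neither half of Property 1 can simply be deleted. If $\eta$ is independent of time and has a second zero $\xi^*\ne0$, as can happen after stall, then $(e_1,e_2,e_3,\hat\Phi)=(0,\xi^*,0,\Phi_K)$ is an equilibrium. So convergence cannot be global unless the sign condition is. The Appendix shows that without (b) even local convergence can fail.

**Remark 4.** Condition (b) can be traded for a bound on $c_1$, which allows arbitrarily fast variation. Suppose that $\xi\eta\ge m\xi^2$ for $|\xi|<\sigma<\infty$, with $m>c_1$. By (2), $|\eta|\le\Lambda|\xi|$ there for some $\Lambda$. Put $S:=\tfrac12(\xi^2+e_2^2)+U$. From (10), (12) and $\dot\xi=\dot e_2-\eta$,

$$
\dot S\le-(m-c_1)\xi^2-c_1e_2^2+|s|\big((1+\Lambda)|\xi|+|e_2|\big)-Ks^2 .
$$

The right side is negative definite once $4K>(1+\Lambda)^2/(m-c_1)+1/c_1$. If $S(0)<\sigma^2/2$, the solution is then bounded and stays in $|\xi|<\sigma$. Barbalat's lemma gives $\xi,e_2,s\to0$, and hence $e_i\to0$ for $i=1,2,3$.

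## V. Results

We evaluate Proposition 1 with the data of [2], in SI units: $\gamma_0=-0.65$, $V_0=6$, $V^{min}=3.5$, $A=\omega=2$ and $\gamma_P\in[10^\circ,60^\circ]$. All three cases occur.

| $(\ell,h)$ | Case | $V^*$ | $\gamma_P$ (rad) |
|---|---|---|---|
| $(19.55,\ 7.33)$ | 1 | $3.50$ | $[0.337,\ 1.047]$ |
| $(8,\ 3)$ | 4 | $3.82$ | $1.047$ |
| $(6,\ 1)$ | 6 | $4.40$ | $0.344$ |

The first row is the sample maneuver of [2], with $(x_P,z_P)=(20,-6)$. The midpoint of its interval gives $\gamma_P=0.69$, $\dot V_D=-1.15$ and $\dot\gamma_T=0.37$, which are the values reported there.

## VI. Conclusions and future work

The optimal maneuver of [2] follows from the fact that an earlier turn has a larger radius. Under Property 1, the convergence of its unsaturated attitude loop on the region $|\xi|<\sigma$, $W<w$ follows from two energy balances and one linear equation, for all positive gains.

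Two questions are left open. The counterexample varies $V$ and $k$, so it does not decide whether condition (b) is needed when only $\gamma_R$ varies. Convergence with a saturated tail also remains to be studied.

## Appendix: A periodic closed-loop solution

The example is an instance of parametric resonance. Take $\mu\equiv1$, $\Theta=(0,1,0,0,0)^T$, $\gamma_R\equiv-\pi/2$ and $c_1=3$, with $k_3$, $\Gamma$ and $K$ arbitrary. Let

$$
V(t)=\frac{p(t)}{\beta_1},\qquad p(t):=\frac{4+3\sin2t}{13+\sin2t+\cos2t}\ge\frac1{15}.
$$

Then $\alpha_R=0$ and $\eta=p(t)\xi$, so Property 1(a) holds with $\sigma=w=\infty$.

The function $y:=24\cos t+9\sin t+\sin3t$ satisfies

$$
y+\frac{\dot y}3=2\cos t\,(13+\sin2t+\cos2t),\qquad -\frac{\ddot y}3=2\cos t\,(4+3\sin2t).
$$

For $\varepsilon>0$ set $(e_1,e_2,e_3):=\varepsilon(-\dot y/3,\ y,\ \dot y)$. Then $\dot e_1=p\xi=\eta$, $\dot e_2=e_3$ and $s\equiv0$.

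Since $s\equiv0$, every constant $\hat\Phi$ satisfies the adaptation law. Choose it so that $\tilde\Phi=d\,(1,0,0,-1,0,0)^T$, with $d>0$. The remaining equation (9) becomes

$$
0=3\eta+bV^2d\,(1-k^2)\cos\xi .
$$

Here $\eta$ does not depend on $k$, so this holds for

$$
k(t):=\Big(1+\frac{3\eta}{b\,d\,V^2\cos\xi}\Big)^{1/2}.
$$

For fixed $d$ and small $\varepsilon$, this $k$ is smooth, periodic and close to $1$. Moreover,

$$
\hat\Phi^T\Psi=\frac{\beta_{2w}x_a}{b}\,\xi\cos\xi+\frac{3\eta}{bV^2}=\mathcal O(\varepsilon),
$$

so the tail does not saturate.

All signals and their derivatives are bounded, the reference is constant, and the sign condition holds globally. The initial tracking and estimation errors can be made arbitrarily small. Nevertheless, the tracking errors are periodic and do not tend to zero. Hence the hypotheses printed in [2, Prop. 3] do not by themselves imply convergence.
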